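\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bv}{\mathbf{b}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\kv}{\mathbf{k}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\pv}{\mathbf{p}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\Yv}{\mathbf{Y}}
\newcommand{\Zv}{\mathbf{Z}}
\newcommand{\av}{\boldsymbol{\alpha}}
\newcommand{\muv}{\boldsymbol{\mu}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Dir}{\mathrm{Dir}}
\newcommand{\Wkt}{\mathsf{W}^{\mathsf{KT}}_{\mathsf{WoR}}}
\newcommand{\Rppr}{\mathsf{R}_{\mathsf{WoR}}}
\newcommand{\Wup}{\mathsf{W}^{\mathsf{UP}}}
\newcommand{\CSup}{\mathcal{C}^{\mathsf{UP}}}

\title{A Pigeonhole Proof of the Ryu--Wornell Inequality\\
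for Sampling Without Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence sets for the composition of a finite population can be formed by
thresholding the wealth of a gambler. Ryu and Wornell showed that, under
sampling without replacement, a plug-in version of the Krichevsky--Trofimov
wealth is never smaller than the prior-posterior ratio of Waudby-Smith and
Ramdas. This paper proves their theorem by a short induction that removes one
ball at a time. The proof uses only the pigeonhole principle and the definition
of a multinomial coefficient, and it treats any number of colors, exhausted or
not, in the same way. We also point out that, although the inequality is
correct, the smaller sets it produces lack the coverage claimed for them.
Finally, we give short proofs of the basic properties of the
universal-portfolio confidence sequence.
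\end{abstract}

\section{Introduction}

A \emph{confidence sequence} (CS) assigns a set of plausible parameters to each
sample size, in such a way that with high probability none of the sets misses
the truth. An analyst may therefore stop sampling whenever the current set is
small enough. The concept goes back to \citet{DR67}. Many recent constructions
discard a candidate parameter once a gambler who bets against it has become
rich \citep{WR24,OJ24,RB22}.

\citet{RW24} carried this approach over to bounded vectors, using the
Krichevsky--Trofimov (KT) mixture \citep{KT81} for categorical data and the
universal portfolio (UP) of \citet{Cover91} for probability vectors. Their main
comparison result, Theorem~5 of their paper, concerns sampling without
replacement (WoR). It says that the KT wealth, evaluated at the composition of
the unsampled population, dominates the prior-posterior ratio (PPR) of
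\citet{WR20}. Subsequent work has studied tractable multivariate CSs
\citep{DHVN26} and tighter WoR intervals for scalar means \citep{SR26,MR26},
but we know of no proof of this theorem other than the original one.

That proof has four steps. It reduces the claim to two colors, rescales both
sides into binomial probabilities, expands one of them as a convolution, and
bounds the convolution using the location of the binomial mode. In this paper
we show that a single observation replaces all four:
\emph{among the colors that are drawn, some color has at least as large a share
of the urn before the draws as after them.} Removing one ball of that color
reduces the claim for $t$ draws to the claim for $t-1$ draws.

The paper proceeds as follows. Section~\ref{sec:framework} recalls the gambling
framework and explains the idea. Section~\ref{sec:categorical} states and proves
the theorem, and then discusses coverage. Section~\ref{sec:probability} treats
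the UP CS, and Section~\ref{sec:conclusion} closes with remarks. The main proof
appears in full in the text. The proofs of the two supplementary results, on
which it does not depend, are in Appendix~\ref{app:proofs}.

\section{Gambling Framework}
\label{sec:framework}

\subsection{Preliminaries}

We adopt the notation of \citet{RW24}. Thus $\Delta^{K-1}$ is the probability
simplex in $\mathbb{R}^K$, $\Vc_K=\{\ev_1,\ldots,\ev_K\}$ is its vertex set, and
$\Gc_{K,t}$ is the set of vectors in $\mathbb{Z}_{\ge0}^K$ with coordinate sum
$t$. We write $\zv^t=(\zv_1,\ldots,\zv_t)$ and $\pv^{\kv}=\prod_j p_j^{k_j}$,
with $0^0=1$ and $1/0=\infty$. For $\nv\in\Gc_{K,N}$, the multinomial
coefficient is $\binom{N}{\nv}=N!/(n_1!\cdots n_K!)$, so that
\begin{equation}
\label{eq:remove}
\frac{n_j}{N}\binom{N}{\nv}=\binom{N-1}{\nv-\ev_j}
\qquad\text{if } n_j\ge1.
\end{equation}

Suppose that the observations $\Yv_1,\Yv_2,\ldots\in\Delta^{K-1}$ have constant
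conditional mean $\muv$. To test a candidate $\mv$, a gambler starts with unit
wealth and, before round $i$, chooses a bet $\bv_i\in\Delta^{K-1}$ from the past
data. The wealth is then multiplied by $\sum_j b_{ij}Y_{ij}/m_j$, where terms
with $Y_{ij}=0$ are omitted. For $\mv=\muv$ this factor has conditional mean at
most one, and the wealth is a nonnegative supermartingale. By the inequality of
\citet{Ville39}, such a process, started at one, ever reaches $1/\delta$ with
probability at most $\delta$. Hence the candidates whose wealth is below
$1/\delta$ form a CS of level $1-\delta$.

For categorical data $\zv^t\in\Vc_K^t$ with count vector $\kv=\sum_i\zv_i$, a
constant bet $\bv$ earns $\bv^{\kv}\mv^{-\kv}$. Averaging over the Dirichlet
density with parameter $\av\in\mathbb{R}_{>0}^K$ gives the KT wealth
$q(\kv)\mv^{-\kv}$, where
\begin{equation}
\label{eq:q}
q(\kv):=\int_{\Delta^{K-1}}\bv^{\kv}\,\Dir(\bv;\av)\,\mathrm{d}\bv
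=\frac{B(\kv+\av)}{B(\av)}>0
\end{equation}
and $B$ is the multivariate beta function. The classical choice is
$\av=(\frac12,\ldots,\frac12)$, but we allow any $\av$.

\subsection{Choosing the Order of the Draws: Overview}

The theorem to be proved has a simple meaning. A given sequence of colors is at
least as likely to be drawn WoR from an urn as it is to be drawn \emph{with}
replacement from the balls that it leaves behind. Neither probability depends on
the order of the sequence, so we may choose an order in which the comparison
holds draw by draw.

For example, draw two red balls and one blue ball from an urn with three red and
two blue. One ball of each color is left, so both final shares are $\frac12$. In
the order red, red, blue, the draws have conditional probabilities
$\frac35,\frac24,\frac23$, each of which is at least $\frac12$.

Such an order always exists. A color that will not be drawn again cannot lose
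share. Since shares sum to one, some color that is still to be drawn currently
has at least its final share, and we draw that color next.

\section{Categorical Observations}
\label{sec:categorical}

\subsection{Comparison for Sampling Without Replacement}

An urn holds $N$ balls in $K$ colors. A candidate composition is a vector
$\mv\in\Delta^{K-1}$ with $\nv:=N\mv\in\Gc_{K,N}$. After draws $\zv^t$ with
count vector $\kv$, the candidate assigns the composition
$\pv:=(\nv-\kv)/(N-t)$ to the remaining balls. The plug-in KT wealth of
\citet{RW24} and the PPR of \citet{WR20} are, respectively,
\[
\Wkt(\zv^t;\mv):=q(\kv)\,\pv^{-\kv}
\qquad\text{and}\qquad
\Rppr(\zv^t;\mv):=q(\kv)\,\frac{\binom{N}{\nv}}{\binom{N-t}{\nv-\kv}}.
\]
These formulas need interpretation in two cases. If $k_j>n_j$ for some $j$, the
data refute the candidate, and both quantities are taken to be $\infty$. If
$t=N$ and $\kv=\nv$, then $\pv$ reads $0/0$, and we allow it to be \emph{any}
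point of $\Delta^{K-1}$. Every unrefuted candidate thus satisfies
\begin{equation}
\label{eq:split}
\nv=\kv+(N-t)\pv,\qquad \pv\in\Delta^{K-1}.
\end{equation}

\begin{theorem}[{\citealp[Theorem~5]{RW24}}]
\label{thm:main}
For all $\av\in\mathbb{R}_{>0}^K$, $0\le t\le N$, $\zv^t\in\Vc_K^t$, and $\mv$
with $N\mv\in\Gc_{K,N}$,
\[
\Wkt(\zv^t;\mv)\ge\Rppr(\zv^t;\mv).
\]
\end{theorem}

\begin{proof}
After cancelling $q(\kv)$, we must show that \eqref{eq:split} implies
$\binom{N}{\nv}\pv^{\kv}\le\binom{N-t}{\nv-\kv}$. We use induction on $t$. For
$t=0$ the two sides are equal.

Let $t\ge1$. Every color with $k_j=0$ has $n_j=(N-t)p_j\le Np_j$. Since $\nv$
and $N\pv$ both sum to $N$, some color with $k_j\ge1$ has $n_j\ge Np_j$. For
this color, by \eqref{eq:remove},
\[
\binom{N}{\nv}\pv^{\kv}
\le\frac{n_j}{N}\binom{N}{\nv}\pv^{\kv-\ev_j}
=\binom{N-1}{\nv-\ev_j}\pv^{\kv-\ev_j}
\le\binom{N-t}{\nv-\kv}.
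\]
The last step is the induction hypothesis for
$(N-1,\,t-1,\,\nv-\ev_j,\,\kv-\ev_j)$, which satisfies \eqref{eq:split} with the
same $\pv$.
\end{proof}

The induction never divides by $p_j$. It therefore covers exhausted colors and
the endpoint $t=N$ with no separate argument, whereas Lemma~8 of \citet{RW24},
which underlies the original proof, assumes that a ball of every color remains.

The selection step has a familiar analogue in apportionment, where some party
must hold at least its proportional share of the seats; see \citet{BY82} for
that subject. Comparing multinomial terms by moving one ball at a time is also
classical, for instance in locating the multinomial mode \citep{Finucan64}. We
use no result from either source.

\subsection{Coverage of the Plug-In Sets}

Theorem~\ref{thm:main} gives, for every sample and every $\delta\in(0,1)$,
\[
\{\mv:\Wkt(\zv^t;\mv)<1/\delta\}\subseteq\{\mv:\Rppr(\zv^t;\mv)<1/\delta\}.
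\]
The sets on the right form a CS \citep[Proposition~2.1]{WR20}. Proposition~10 of
\citet{RW24} asserts that the sets on the left also do, for $1\le t\le N-1$.
This separate assertion is incorrect. The plug-in wealth settles all $t$ bets at
odds computed \emph{after} draw $t$, whereas the supermartingale argument needs
the odds of each round to be fixed beforehand, as they are in \citet{WR24}.

\begin{proposition}
\label{prop:coverage}
Fix any $\av\in\mathbb{R}_{>0}^K$.
\begin{enumerate}[label=(\alph*)]
\item (Plug-in odds) Let $\Zv_1,\ldots,\Zv_N$ be drawn WoR from an urn with
composition $\muv$ in which at least two colors are present. Then
$\Wkt(\Zv^{N-1};\muv)=\infty$ for every order of the draws.
\item (Predictable odds) Let $\mv$ be unrefuted by $\zv^t$, and let the odds in
round $i$ be the reciprocals of the coordinates of
$\pv_i:=(\nv-\sum_{s<i}\zv_s)/(N-i+1)$. Then the Dirichlet mixture of constant
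bettors has wealth exactly $\Rppr(\zv^t;\mv)$.
\end{enumerate}
\end{proposition}

By (a), the plug-in set at time $N-1$ always misses $\muv$. Part (b) is the usual
Bayes-factor reading of the PPR, stated in gambling terms. It shows that KT
betting at predictable odds returns the PPR CS itself.

The loss of coverage is not caused only by division by zero. Take $\av=(1,1)$,
$\delta=0.05$, an urn with $15$ balls of each of two colors, and $t=26$. With
probability $2\cdot15\binom{15}{3}/\binom{30}{4}=130/261$, the four remaining
balls split one to three. On this event the truth is excluded, because
\[
\Wkt(\Zv^{26};\muv)=\frac{14!\,12!}{27!}\cdot\frac{4^{26}}{3^{12}}
\approx32.5>\frac1\delta.
\]

\section{Probability-Vector-Valued Observations}
\label{sec:probability}

We return to the constant-mean setting of Section~\ref{sec:framework}, which the
preceding issue does not affect. For $t\ge1$ and $\yv^t\in(\Delta^{K-1})^t$, the
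UP wealth is
\[
\Wup(\yv^t;\mv):=\int_{\Delta^{K-1}}\prod_{i=1}^t g_i(\bv,\mv)\,
\Dir(\bv;\av)\,\mathrm{d}\bv,
\qquad
g_i(\bv,\mv):=\sum_{j:\,y_{ij}>0}\frac{b_jy_{ij}}{m_j}.
\]
Let $\CSup(\yv^t;\delta):=\{\mv\in\Delta^{K-1}:\Wup(\yv^t;\mv)<1/\delta\}$. For
one-hot data this is the KT confidence set.

\begin{theorem}[{\citealp[Theorem~7]{RW24}}]
\label{thm:up}
For every $\delta\in(0,1)$, the set $\CSup(\yv^t;\delta)$
\begin{enumerate}[label=(\alph*)]
\item is convex;
\item is bounded away from $\{\mv:m_j=0\}$ whenever $\max_{i\le t}y_{ij}>0$;
\item contains the empirical mean $\hat{\muv}_t:=\frac1t\sum_{i=1}^t\yv_i$.
\end{enumerate}
\end{theorem}

Our argument for (a) is essentially the original one, and for (b) we supply a
proof that was omitted there. The simplification is in (c), where the AM--GM
inequality replaces a polynomial expansion, a gradient computation, and a
log-concavity argument. This use of AM--GM, or of Jensen's inequality, is
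standard in portfolio theory. The scalar case of (c) is due to \citet{RB22}; see
also \citet[Section~4.1]{WangR26} on the role of the sample mean in mixture
betting.

\section{Concluding Remarks}
\label{sec:conclusion}

We have shown that the comparison between the plug-in KT wealth and the PPR holds
draw by draw once the draws are suitably ordered, and that the pigeonhole
principle supplies the order. The comparison is deterministic and does not by
itself give a better CS: by Proposition~\ref{prop:coverage}, the whole gap
between the two quantities comes from setting the odds in hindsight. To improve on
the PPR by gambling, one should keep the odds predictable and change the bets,
for example by staking nothing on a color that the candidate declares exhausted.
We have not studied how much can be gained in this way.

\appendix

\section{Deferred Proofs}
\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:coverage}}

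\begin{proof}
(a) After $N-1$ draws one ball remains, so $\pv=\ev_\ell$ for some color $\ell$.
The urn also contained a color $j\ne\ell$, all of whose balls have been drawn.
Thus $k_j\ge1$ and $p_j=0$, which gives $\pv^{-\kv}=\infty$.

(b) A constant bet $\bv$ earns $\bv^{\kv}/\prod_{i=1}^t\pv_i^{\zv_i}$. By
\eqref{eq:remove}, the denominator telescopes:
\[
\prod_{i=1}^t\pv_i^{\zv_i}
=\prod_{i=1}^t
\frac{\binom{N-i}{\nv-\sum_{s\le i}\zv_s}}{\binom{N-i+1}{\nv-\sum_{s<i}\zv_s}}
=\frac{\binom{N-t}{\nv-\kv}}{\binom{N}{\nv}}.
\]
Averaging over $\bv$ and using \eqref{eq:q} gives $\Rppr(\zv^t;\mv)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:up}}

\begin{proof}
The Dirichlet law puts no mass on the boundary of the simplex, so we may assume
that all coordinates of $\bv$ are positive.

(a) Expanding the product writes $\Wup(\yv^t;\mv)$ as a finite positive
combination of the functions $\mv^{-\kv}=\exp(-\sum_{j:\,k_j>0}k_j\log m_j)$.
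Each is convex, with values in $(0,\infty]$. Hence the wealth is convex in $\mv$,
and so is each of its sublevel sets.

(b) Suppose that $y_{ij}>0$, and put $\beta(\bv):=\min_\ell b_\ell$. Then
$g_i\ge\beta(\bv)y_{ij}/m_j$. Every other factor satisfies $g_s\ge\beta(\bv)$,
because $m_\ell\le1$ and $\sum_\ell y_{s\ell}=1$. Therefore
$\Wup(\yv^t;\mv)\ge c\,y_{ij}/m_j$, where
$c:=\int\beta(\bv)^t\,\Dir(\bv;\av)\,\mathrm{d}\bv>0$. It follows that
$m_j>\delta c\,y_{ij}$ throughout $\CSup(\yv^t;\delta)$.

(c) By the AM--GM inequality and $\sum_i y_{ij}=t\hat\mu_{tj}$,
\[
\prod_{i=1}^t g_i(\bv,\hat{\muv}_t)
\le\Bigl(\frac1t\sum_{i=1}^t g_i(\bv,\hat{\muv}_t)\Bigr)^t
=\Bigl(\sum_{j:\,\hat\mu_{tj}>0}b_j\Bigr)^t\le1.
\]
Integrating over $\bv$ gives $\Wup(\yv^t;\hat{\muv}_t)\le1<1/\delta$.
\end{proof}

\end{document}
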